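\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbf R}
\newcommand{\UU}{\mathbf U}
\newcommand{\CC}{\mathbf C}
\newcommand{\BB}{\mathfrak B_\mu}
\newcommand{\EE}{\mathbb E}
\newcommand{\Err}{\mathcal E}
\newcommand{\Lg}{L_\gamma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Almost Sure Rates of the Stochastic Primal-Dual\\
Coordinate Method with Four or More Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic primal-dual coordinate (SPDC) method of Zhu and Zhao solves nonlinear convex cone programs by updating one of $N$ blocks with a diminishing step $\epsilon_t$, and then moving the multiplier with a fixed step $\gamma$ inside a ball of radius $\mu$. For power-law steps with exponent $1/2<\alpha<1$, its known almost sure rate is $O(t^{-(1-\alpha)/2})$ and concerns a weighted average. We determine how far this can be improved. With an additive core function, the objective error and the constraint violation are almost surely $O(t^{-(1-\alpha)})$ at the average and $O(t^{-\alpha/2})+o(t^{-(1-\alpha)})$ at the last iterate. For the Euclidean core and $\alpha\le2/3$, the last iterate almost surely violates a $\tau$-Lipschitz constraint by at most $(1+o(1))\,\tau\mu\sqrt{\epsilon_t/(N\gamma)}$. For this core and every $N\ge4$, examples show that the rates and the constant are best possible, and that no deterministic nonincreasing step sequence gives the last iterate an error $o(t^{-1/3})$ on all problems. The constant comes from Bernstein's inequality: after rescaling, the iterates follow trigonometric polynomials, even when the problem is nonsmooth.
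\end{abstract}

\section{Introduction}
Block coordinate methods handle a large optimization problem by changing a few variables at a time. When constraints couple the blocks, a multiplier must be updated too. The random choice of a block then perturbs the multiplier, which in turn drives the next block. This paper measures the effect of that feedback along a single run.

We study the nonlinear convex cone program
\begin{equation}\label{P}
\mbox{(P):}\qquad \min\ F(u)=G(u)+J(u)\quad\mbox{s.t.}\quad \Theta(u)\in-\CC,\quad u\in\UU=\UU_1\times\cdots\times\UU_N ,
\end{equation}
in which $G$ is smooth, while $J$ and $\Theta$ are sums over the blocks and may be nonsmooth. Starting from the auxiliary problem principle of Cohen and Zhu~\cite{CZ}, Zhu and Zhao~\cite{ZZ} introduced the stochastic primal-dual coordinate (SPDC) method for (P). It takes a step of size $\epsilon_k$ in one random block. It then takes a multiplier step equal to the full penalty parameter $\gamma$ and projects onto a ball of radius $\mu$. They proved that the cluster points of the iterates are almost surely optimal. For $\epsilon_k=k^{-\alpha}$, $1/2<\alpha<1$, they bounded the error of a weighted average by $O(t^{-(1-\alpha)})$ in expectation and by $O(t^{-(1-\alpha)/2})$ almost surely. They gave no rate for the iterates themselves and no lower bound.

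Better guarantees are known for other algorithms. With a dual step of order $\gamma/N$, averages converge at the expected rate $O(1/t)$. This was shown by Gao, Xu and Zhang~\cite{GXZ} for linear constraints, by Xu~\cite{Xu} for nonlinear inequalities, and by Zhu and Zhao~\cite{ZZ19} for cone constraints; see also~\cite{ZZ20}. Tran-Dinh and Liu~\cite{TL} obtained last-iterate rates for linearly coupled problems by a different scheme. These analyses do not cover a full dual step with many blocks. Sun, Luo and Ye~\cite{SLY} observed in simulations that ADMM with independently sampled blocks can diverge.

For stochastic gradient descent, the closest result is that of Ou, Paudice and Wang~\cite{OPW}. Under second moment assumptions they found the optimal almost sure last-iterate exponents, up to logarithmic factors: $1/3$ for smooth problems with a stationary minimizer, and $1/4$ for nonsmooth ones. Their lower bounds rely on rare large errors of the gradient oracle. SPDC has exact data, and its sampling noise vanishes at a saddle point. A lower bound for SPDC must therefore show that the method sustains its own noise.

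Our results hold under Assumptions~\ref{A1} and~\ref{A2} below, with $\gamma$ and $\mu$ fixed. The error of a point is its absolute objective error plus its constraint violation. In (a)--(c) the steps are $\epsilon_k=\sigma(k+\nu)^{-\alpha}$ with $1/2<\alpha<1$. In (b)--(d) the core function is Euclidean.
\begin{itemize}
\item[(a)] Almost surely, the error is $O(t^{-(1-\alpha)})$ at the average of~\cite{ZZ}, and $O(t^{-\alpha/2})+o(t^{-(1-\alpha)})$ at the last iterate $u^t$ (Theorem~\ref{T:rate}). Thus $\alpha=2/3$ gives $O(t^{-1/3})$ without averaging and without a logarithmic factor.
\item[(b)] If $\alpha\le2/3$, then almost surely (Theorem~\ref{T:const})
\begin{equation}\label{law}
\limsup_{t\to\infty}\frac{\operatorname{dist}(\Theta(u^t),-\CC)}{\sqrt{\epsilon_t}}\le\frac{\tau\mu}{\sqrt{N\gamma}},
\end{equation}
where $\tau$ is the Lipschitz constant of $\Theta$.
\item[(c)] For every $N\ge4$, systems of four linear equations show that the constant in~\eqref{law} cannot be lowered. For $N\ge6$, equality holds almost surely on the single equation $\tau u_1=0$. Here the run must not start at a saddle point, and $\gamma\tau^2\epsilon_0<1$ (Theorem~\ref{T:sharp}).
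\item[(d)] For every $N\ge4$ and every deterministic nonincreasing step sequence, there is a problem on which the error of $u^t$ is almost surely not $o(t^{-1/3})$ (Theorem~\ref{T:opt}).
\end{itemize}
We do not determine the optimal last-iterate rate for $N\le3$.

Several ideas in the proofs come from earlier work. The bound for the average is a standard use of the Robbins--Siegmund theorem; compare~\cite{SGD}. For the last iterate we use the moving comparison point of Zamani and Glineur~\cite{ZG}, which Liu and Zhou~\cite{LZ} adapted to stochastic methods, and we pair it with a dual comparison point that moves backward in time. Behind (b) is the principle that a contraction semigroup acts by isometries on its limit sets~\cite{DS}. Holding and Lestas~\cite{HL} used this principle to show that projected saddle flows of $C^2$ functions have linear limiting dynamics. We need a version for rescaled random iterates and nonsmooth data, together with a bound on the frequencies. The growth estimate behind (c) uses the classical perturbation method for random oscillators~\cite{APW}. As in~\cite{OPW}, the proof of (d) plays a noisy example against a flat one.

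Section~\ref{S:pre} collects the tools, and Section~\ref{S:alg} recalls the method. We prove (a) in Section~\ref{S:rate} and (b) in Section~\ref{S:const}. Section~\ref{S:low} contains the examples.

\section{Preliminaries}\label{S:pre}
Norms are Euclidean. The letter $c$ denotes deterministic constants, and $C$ denotes finite constants that may depend on the sample path. Both may change from line to line. Almost sure $O(\cdot)$ and $o(\cdot)$ statements are understood path by path.

\subsection{Notations and assumptions}
The set $\CC\subset\RR^m$ is a closed convex cone, $\CC^*$ is its dual cone, and $\Pi$ is the projection onto $\CC^*$. We write $\mathcal P_\mu$ for the projection onto $\BB=\{y\in\RR^m:\|y\|\le\mu\}$. The Lagrangian is $L(u,p)=F(u)+\ip{p}{\Theta(u)}$.

\begin{assumption}\label{A1}
The sets $\UU_i\subset\RR^{n_i}$ are nonempty, closed and convex. Moreover:
\begin{itemize}
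\item[(i)] $J(u)=\sum_iJ_i(u_i)$ is convex and has, at each $u\in\UU$, a subgradient of norm at most $c(1+\|u\|)$.
\item[(ii)] $G$ is convex and has a Lipschitz gradient.
\item[(iii)] $\Theta(u)=\sum_i\Theta_i(u_i)$ is $\tau$-Lipschitz on $\UU$, and $\ip{q}{\Theta(\cdot)}$ is convex for every $q\in\CC^*$.
\item[(iv)] $L$ has a saddle point $(u^*,p^*)$ on $\UU\times\CC^*$, and $\mu\ge\|p^*\|+1$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{A2}
The core function $K(u)=\sum_iK_i(u_i)$ is $\beta$-strongly convex and has a $B$-Lipschitz gradient on $\UU$.
\end{assumption}

This is the setting of~\cite{ZZ}, without coercivity, and with the additive core that makes each iteration a block update. We put $D(u,v)=K(u)-K(v)-\ip{\nabla K(v)}{u-v}$. The \emph{Euclidean core} is $K=\frac12\|\cdot\|^2$. With $F^*=F(u^*)$, the constraint violation and the error of $u$ are
\[
\delta(u)=\operatorname{dist}(\Theta(u),-\CC)=\|\Pi(\Theta(u))\|,\qquad \Err(u)=|F(u)-F^*|+\delta(u).
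\]

\subsection{The properties of the augmented Lagrangian}
For $u\in\UU$ and $p\in\RR^m$, let
\begin{equation}\label{AL}
\Lg(u,p)=F(u)+\frac{\|\Pi(p+\gamma\Theta(u))\|^2-\|p\|^2}{2\gamma}
=\max_{q\in\CC^*}\Big\{L(u,q)-\frac{\|q-p\|^2}{2\gamma}\Big\}.
\end{equation}
The maximizer is $q=\Pi(p+\gamma\Theta(u))$. We measure progress by the convex function
\[
\Phi(u)=\max_{y\in\BB}\Lg(u,y)-F^*.
\]
The functions $\Lg(\cdot,y)$, $y\in\BB$, are uniformly Lipschitz on bounded subsets of $\UU$, and hence so is $\Phi$.

\begin{lemma}\label{L:AL}
Under Assumption~\ref{A1} the following hold.
\begin{itemize}
\item[\rm(i)] $\Lg$ is convex in $u$ and concave in $p$. The gradient $\nabla_p\Lg=[\Pi(p+\gamma\Theta(u))-p]/\gamma$ is $\gamma^{-1}$-Lipschitz in $p$ and $\tau$-Lipschitz in $u$. In particular,
\begin{equation}\label{mixed}
\Lg(u,y)-\Lg(u',y)-\Lg(u,y')+\Lg(u',y')\le\tau\|u-u'\|\,\|y-y'\|.
\end{equation}
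\item[\rm(ii)] $\Lg(v,y)\le F^*\le\Lg(u,p^*)$ for every solution $v$ of {\rm(P)}, $y\in\RR^m$ and $u\in\UU$.
\item[\rm(iii)] For each $u\in\UU$ there is $y\in\BB$ with $\|y-p^*\|\le1$ and $\delta(u)\le\Lg(u,y)-F^*$. Also
\[
-\|p^*\|\delta(u)\le F(u)-F^*\le\Lg(u,0)-F^*.
\]
Hence $\delta\le\Phi$ and $\Err\le(1+\mu)\Phi$, and the zeros of $\Phi$ are the solutions of {\rm(P)}.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Convexity and concavity follow from the second formula in~\eqref{AL}, and the gradient from the first. Both $\Pi$ and $I-\Pi$ are nonexpansive. Integrating the gradient from $y'$ to $y$ gives~\eqref{mixed}.

(ii) Use $L(v,q)\le F^*\le L(u,p^*)$ for $q\in\CC^*$, and $\Lg(u,y)\ge L(u,y)$ for $y\in\CC^*$.

(iii) If $\delta(u)=0$, take $y=p^*$. Otherwise take $y=p^*+\Pi(\Theta(u))/\delta(u)\in\CC^*$, for which $L(u,y)=L(u,p^*)+\delta(u)$. The displayed bounds follow from $F^*\le L(u,p^*)\le F(u)+\|p^*\|\delta(u)$ and $F(u)=L(u,0)$.
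\end{proof}

\subsection{Martingale estimates}
Let $\EE_k$ be the conditional expectation given the blocks drawn before iteration $k$. A quantity with index $k$ is \emph{predictable} if those blocks determine it. We use the Robbins--Siegmund theorem~\cite{RS} in this form: if $\Lambda_k\ge0$ is predictable and $\EE_k\Lambda_{k+1}\le(1+a_k)\Lambda_k+a_k$ for summable numbers $a_k\ge0$, then $\Lambda_k$ converges almost surely.

\begin{lemma}\label{L:mart}
Let $X_k$ be real martingale differences, $\EE_kX_k=0$, with $|X_k|\le b_k$ and $b_k$ predictable.
\begin{itemize}
\item[\rm(i)] For $\kappa,\theta>0$ and sums over a fixed finite range, $\mathbb P\big(\sum X_k\ge\frac\kappa2\sum b_k^2+\theta/\kappa\big)\le e^{-\theta}$.
\item[\rm(ii)] If $\sup_kb_k<\infty$ a.s., then a.s.\ $\sum_{k=j}^{j+l-1}X_k=O(\sqrt l\log j)$ as $j\to\infty$, uniformly in $1\le l\le j$.
\end{itemize}
\end{lemma}
\begin{proof}
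By Hoeffding's lemma, $\exp(\kappa\sum X_k-\frac{\kappa^2}2\sum b_k^2)$ has expectation at most $1$. This gives (i). For (ii), apply (i) to $\pm X_k$ with $\kappa=l^{-1/2}$ and $\theta=3\log j$, and use the Borel--Cantelli lemma.
\end{proof}

\subsection{Trigonometric polynomials and nonexpansive curves}
A trigonometric polynomial is a finite linear combination of functions $\cos\omega a$ and $\sin\omega a$ of $a\in\RR$, with arbitrary frequencies $\omega\ge0$. It has a mean value over $\RR$, and its derivative has mean zero. If it is nonnegative and has mean zero, it vanishes identically. Bernstein's inequality~\cite[Chapter~11]{Boas} states that if all frequencies of a real trigonometric polynomial $f$ are at most $\tau$, then
\begin{equation}\label{bern}
\sup|f'|\le\tau\sup|f|.
\end{equation}

\begin{lemma}\label{L:rigid}{\bf(Rigidity of nonexpansive curves)}
Let $\zeta$ be a Lipschitz map from $\RR$ to a finite-dimensional Euclidean space. Suppose that $a\mapsto\|\zeta(a+h)-\zeta(a)\|$ is nonincreasing for every $h$, and that $\phi(h)=\sup_a\|\zeta(a+h)-\zeta(a)\|$ is $o(h)$ as $h\to\infty$. Then $\zeta(a)=\zeta_0+e^{aW}v$ for some vectors $\zeta_0,v$ and a skew-symmetric matrix $W$.
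\end{lemma}
\begin{proof}
First let $w$ be a continuous curve with $\|w(a+h)-w(a)\|=\phi(h)$ for all $a,h$. This is a screw line in the sense of~\cite{vNS}. Each shift $w(a)\mapsto w(a+h)$ extends uniquely to an affine isometry of the affine hull of the curve, and these isometries form a continuous one-parameter group. Hence $\dot w=Ww+g$ with $W$ skew-symmetric. It follows that $w(a)=w_0+ag_0+e^{aW}v$, where $g_0$ is the component of $g$ in $\ker W$. Since $\phi(h)=o(h)$, we have $g_0=0$.

By the Arzel\`a--Ascoli theorem, $\zeta(\cdot-l)-\zeta(-l)$ has a subsequential limit $w$ as $l\to\infty$. By monotonicity, $w$ has the property above. Thus $\phi(h)=\|e^{hW}v-v\|$. The orthogonal group is compact, so there are $h_l\to\infty$ with $\phi(h_l)\to0$. For all $a$ and $h$,
\[
\|\zeta(a+h)-\zeta(a)\|\ge\|\zeta(a-h_l+h)-\zeta(a-h_l)\|-2\phi(h_l)\longrightarrow\phi(h).
\]
So the first paragraph applies to $\zeta$ itself.
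\end{proof}

\section{Stochastic primal-dual coordinate method}\label{S:alg}
The step sizes $\epsilon_k>0$ are deterministic throughout.

\medskip
\noindent\textbf{Algorithm SPDC}~\cite{ZZ}. Start from $u^0\in\UU$ and $p^0\in\CC^*\cap\BB$. At iteration $k$, draw $i=i(k)$ uniformly from $\{1,\dots,N\}$, independently of the past, and set
\begin{align*}
q^k&=\Pi\big(p^k+\gamma\Theta(u^k)\big),\\
u^{k+1}&=\arg\min_{u\in\UU}\ \ip{\nabla_iG(u^k)}{u_i}+J_i(u_i)+\ip{q^k}{\Theta_i(u_i)}+\frac1{\epsilon_k}D(u,u^k),\\
p^{k+1}&=\mathcal P_\mu\Big(\Pi\big(p^k+\gamma\Theta(u^{k+1})\big)\Big).
\end{align*}

We write $S_t=\sum_{k=0}^t\epsilon_k$, $\bar u_t=S_t^{-1}\sum_{k=0}^t\epsilon_ku^k$ and $M_k=1+\|u^k\|$. The \emph{power-law steps} are
\begin{equation}\label{steps}
\epsilon_k=\sigma(k+\nu)^{-\alpha},\qquad \sigma>0,\quad\nu\ge1,\quad 1/2<\alpha<1.
\end{equation}
The next inequalities hold on every sample path, so the comparison points in them may depend on the whole run.

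\begin{lemma}\label{L:step}{\bf(Pathwise descent inequalities)}
Let Assumptions~\ref{A1} and~\ref{A2} hold. Then $\|u^{k+1}-u^k\|\le c\epsilon_kM_k$. There are martingale differences $\xi^k$ with $\|\xi^k\|\le cM_k$ such that, for all $z\in\UU$, $y\in\BB$ and $k\ge1$,
\begin{align}
\Lg(u^k,p^k)-\Lg(z,p^k)&\le\frac N{\epsilon_k}\big[D(z,u^k)-D(z,u^{k+1})\big]+\ip{\xi^k}{z-u^k}+c\epsilon_kM_k^2,\label{pr}\\
\Lg(u^k,y)-\Lg(u^k,p^k)&\le\frac1{2\gamma}\big[\|y-p^{k-1}\|^2-\|y-p^k\|^2\big].\label{du}
\end{align}
\end{lemma}
\begin{proof}
Let $\psi(v)=\ip{\nabla G(u^k)}{v}+J(v)+\ip{q^k}{\Theta(v)}$, and let $\hat u$ minimize $\psi+D(\cdot,u^k)/\epsilon_k$ over $\UU$. By additivity, $u^{k+1}$ takes block $i(k)$ from $\hat u$ and its other blocks from $u^k$. With $g=\nabla K(\hat u)-\nabla K(u^k)$, the optimality condition is
\[
\epsilon_k[\psi(\hat u)-\psi(z)]\le\ip{g}{z-\hat u},\qquad z\in\UU.
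\]
Taking $z=u^k$ gives
\[
\beta\|\hat u-u^k\|^2\le\ip g{\hat u-u^k}\le\epsilon_k[\psi(u^k)-\psi(\hat u)]\le c\epsilon_kM_k\|\hat u-u^k\|.
\]
Hence $\|\hat u-u^k\|\le c\epsilon_kM_k$ and $\psi(u^k)-\psi(\hat u)\le c\epsilon_kM_k^2$. By~\eqref{AL} and the convexity of $G$,
\[
\Lg(u^k,p^k)-\Lg(z,p^k)\le L(u^k,q^k)-L(z,q^k)\le\psi(u^k)-\psi(z)\le\frac{\ip g{z-u^k}}{\epsilon_k}+c\epsilon_kM_k^2.
\]
The vector $g'=\nabla K(u^{k+1})-\nabla K(u^k)$ satisfies $\EE_kg'=g/N$ and
\[
\ip{g'}{z-u^k}=D(z,u^k)-D(z,u^{k+1})+D(u^k,u^{k+1}).
\]
The last term is at most $c\epsilon_k^2M_k^2$. This proves~\eqref{pr} with $\xi^k=(g-Ng')/\epsilon_k$.

For $f=\Lg(u^k,\cdot)$ we have $p^k=\mathcal P_\mu(p^{k-1}+\gamma\nabla f(p^{k-1}))$. Lemma~\ref{L:AL}(i) gives
\[
f(y)-f(p^k)\le\ip{\nabla f(p^{k-1})}{y-p^k}+\frac1{2\gamma}\|p^k-p^{k-1}\|^2.
\]
By the projection inequality, the inner product is at most $\gamma^{-1}\ip{p^k-p^{k-1}}{y-p^k}$. This proves~\eqref{du}.
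\end{proof}

\section{Almost sure convergence rate analysis}\label{S:rate}

\begin{proposition}\label{P:avg}{\bf(Boundedness and the weighted average)}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let the steps be nonincreasing and square summable. Then almost surely $\{u^k\}$ is bounded and $\Phi(\bar u_t)=O(1/S_t)$.
\end{proposition}
\begin{proof}
Put $\Lambda_k(y)=ND(u^*,u^k)+\frac{\epsilon_k}{2\gamma}\|y-p^{k-1}\|^2$. Adding~\eqref{pr} with $z=u^*$ to~\eqref{du}, we obtain
\begin{equation}\label{fejer}
\epsilon_k[\Lg(u^k,y)-F^*]\le\Lambda_k(y)-\Lambda_{k+1}(y)+\epsilon_k\ip{\xi^k}{u^*-u^k}+c\epsilon_k^2M_k^2.
\end{equation}
For $y=p^*$ the left side is nonnegative, and $M_k^2\le c(1+\Lambda_k(p^*))$. By the Robbins--Siegmund theorem, $\{u^k\}$ is almost surely bounded. The martingale $\sum\epsilon_k\ip{\xi^k}{u^*-u^k}$ then has almost surely summable conditional variances, so it converges. It does not depend on $y$. Summing~\eqref{fejer} and using convexity gives $S_t[\Lg(\bar u_t,y)-F^*]\le C$ for all $t$ and all $y\in\BB$.
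\end{proof}

We now show that the last iterate stays within $O(\sqrt{\epsilon_t})$ of a very accurate point.

\begin{proposition}\label{P:shadow}{\bf(An accurate point near the last iterate)}
Let Assumptions~\ref{A1} and~\ref{A2} hold, with steps~\eqref{steps}. Almost surely there are points $z^t\in\UU$ such that
\[
\|z^t-u^t\|=O(\sqrt{\epsilon_t})\qquad\mbox{and}\qquad\Phi(z^t)=o(t^{-(1-\alpha)}).
\]
\end{proposition}
\begin{proof}
Fix a large $t$ and an integer $1\le w\le\sqrt t$. Let $j=t-\lfloor\beta t/(8B)\rfloor$, and let $\ell_k=t-k+w$ for $j\le k\le t$. In this range $k\ge t/2$, $\epsilon_k\le2\epsilon_t$ and $\ell_k/k\le\beta/(2B)$. Let $\Delta_k$ be the distance from $u^k$ to the solution set, and let $z_j$ be the solution nearest to $u^j$. Define
\[
z_{k+1}=\frac{\ell_{k+1}z_k+u^k}{\ell_{k+1}+1}
\]
and
\[
\Psi_k=\max_{y\in\BB}\Big\{\Lg(z_k,y)-F^*+\frac{\ell_k\|y-p^{k-1}\|^2}{2\gamma(\ell_k+1)^2}\Big\}+\frac{N}{\ell_k\epsilon_{k-1}}D(z_k,u^k).
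\]

\emph{Step 1: one iteration.} Write $\ell=\ell_{k+1}$, so that $\ell_k=\ell+1$. Given $y\in\BB$, put $y'=(\ell y+p^k)/(\ell+1)\in\BB$. Concavity and convexity give
\[
\ell\Lg(z_{k+1},y)+\Lg(z_{k+1},p^k)\le(\ell+1)\Lg(z_{k+1},y')\le\ell\Lg(z_k,y')+\Lg(u^k,y').
\]
We bound $\Lg(u^k,y')-\Lg(z_{k+1},p^k)$ by the sum of~\eqref{pr} and~\eqref{du}. Set
\[
g_k=\frac{z_{k+1}-u^k}{\ell}=\frac{z_k-u^k}{\ell+1},
\]
and note that $y'-p^k=\frac{\ell}{\ell+1}(y-p^k)$. After division by $\ell$, the result is
\begin{multline}\label{one}
\Lg(z_{k+1},y)+\frac{\ell\|y-p^k\|^2}{2\gamma(\ell+1)^2}+\frac{N}{\ell\epsilon_k}D(z_{k+1},u^{k+1})\\
\le\Lg(z_k,y')+\frac{\|y'-p^{k-1}\|^2}{2\gamma\ell}+\frac N{\ell\epsilon_k}D(z_{k+1},u^k)+\ip{\xi^k}{g_k}+\frac{c\epsilon_kM_k^2}{\ell}.
\end{multline}
On the right, $\|y'-p^{k-1}\|\le2\mu$ and $\frac1\ell\le\frac{\ell+1}{(\ell+2)^2}+\frac3{\ell(\ell+1)}$. The strong convexity of $D(\cdot,u^k)$ gives
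\[
\frac{D(z_{k+1},u^k)}{\ell}\le\frac{D(z_k,u^k)}{\ell+1}-\frac\beta2\|g_k\|^2.
\]
Since $1-\epsilon_k/\epsilon_{k-1}\le1/k$, we also have
\[
\Big(\frac1{\epsilon_k}-\frac1{\epsilon_{k-1}}\Big)\frac{D(z_k,u^k)}{\ell+1}\le\frac{B\ell_k}{2k\epsilon_k}\|g_k\|^2\le\frac{\beta}{4\epsilon_k}\|g_k\|^2.
\]
Inserting these bounds in~\eqref{one} and maximizing over $y$ yields
\begin{equation}\label{rec}
\Psi_{k+1}\le\Psi_k+\frac{6\mu^2}{\gamma\ell(\ell+1)}+\frac{c\epsilon_kM_k^2}{\ell}+\ip{\xi^k}{g_k}-\frac{N\beta}{4\epsilon_k}\|g_k\|^2.
\end{equation}

\emph{Step 2: the noise.} For fixed $t$ and $w$ the vectors $g_k$ are predictable. Apply Lemma~\ref{L:mart}(i) with $b_k=cM_k\|g_k\|$, $\kappa=1/(\epsilon_t\log t)$ and $\theta=3\log t$. By the Borel--Cantelli lemma and Proposition~\ref{P:avg}, almost surely, for all large $t$ and all $w\le\sqrt t$,
\[
\sum_{k=j}^{t-1}\ip{\xi^k}{g_k}\le\frac{C}{\epsilon_t\log t}\sum_{k=j}^{t-1}\|g_k\|^2+3\epsilon_t\log^2t.
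\]
For large $t$ the negative terms in~\eqref{rec} absorb the sum on the right. By Lemma~\ref{L:AL}(ii), $\Psi_j\le2\mu^2/(\gamma w)+c\Delta_j^2t^{\alpha-1}$. Summing~\eqref{rec}, we find
\begin{equation}\label{env}
\Phi(z_t)+\frac{N\beta}{4w\epsilon_t}\|z_t-u^t\|^2\le\Psi_t\le\frac{8\mu^2}{\gamma w}+\rho_t,\qquad
\rho_t=C\big(\Delta_j^2t^{\alpha-1}+\epsilon_t\log^2t\big).
\end{equation}
This holds for all $w\le\sqrt t$ at once, and $\rho_t$ does not depend on $w$.

\emph{Step 3: the choice of $w$.} The distances $\Delta_k$ are bounded, so $\rho_t=O(t^{\alpha-1})$. With $w=\lceil t^{1-\alpha}\rceil$, inequality~\eqref{env} gives $\Phi(z_t)\to0$ and $z_t-u^t\to0$. Therefore $\Phi(u^t)\to0$, and $\Delta_t\to0$ by compactness. As $\alpha>1/2$, it follows that $\rho_t=o(t^{\alpha-1})$. Now take $w=\lfloor\min\{\sqrt t,1/\rho_t\}\rfloor$ and let $z^t$ be the corresponding $z_t$. Then $\rho_t\le1/w=o(t^{\alpha-1})$, and~\eqref{env} gives both claims.
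\end{proof}

\begin{theorem}\label{T:rate}{\bf(Almost sure convergence rates)}
Let Assumptions~\ref{A1} and~\ref{A2} hold, with steps~\eqref{steps}. Then almost surely
\begin{itemize}
\item[\rm(i)] $\Err(\bar u_t)=O(t^{-(1-\alpha)})$;
\item[\rm(ii)] $\Err(u^t)\le(1+\mu)\Phi(u^t)=O(t^{-\alpha/2})+o(t^{-(1-\alpha)})$.
\end{itemize}
\end{theorem}
\begin{proof}
Combine Lemma~\ref{L:AL}(iii) with Propositions~\ref{P:avg} and~\ref{P:shadow}, using $\Phi(u^t)\le\Phi(z^t)+C\|u^t-z^t\|$.
\end{proof}

\section{The asymptotic constant}\label{S:const}
In this section Assumption~\ref{A1} holds, the core is Euclidean, and the steps are~\eqref{steps} with $\alpha\le2/3$. Put
\[
s_k=\sqrt{\gamma\epsilon_k/N},\qquad\mbox{so that}\qquad \gamma/s_k=\sqrt{N\gamma/\epsilon_k}.
\]
We fix a sample path on which the conclusions of Section~\ref{S:rate} hold, and on which Lemma~\ref{L:mart}(ii) holds for the coordinates of $\xi^k$. Since $1-\alpha\ge\alpha/2$,
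\begin{equation}\label{path}
\|u^{k+1}-u^k\|=O(s_k^2),\quad\|z^k-u^k\|=O(s_k),\quad\Phi(z^k)=o(s_k),\quad\Phi(u^k)=O(s_k).
\end{equation}
We examine the run on windows $|k-t|=O(1/s_t)$. On such a window $s_k/s_t\to1$ uniformly.

\begin{lemma}\label{L:dual}{\bf(Size of the dual increments)}
The three quantities $e_k=\Lg(u^k,p^k)-F^*$, $r_k=\|p^{k+1}-p^k\|$ and $\|\nabla_p\Lg(u^{k+1},p^k)\|$ are $O(s_k)$.
\end{lemma}
\begin{proof}
Inequality~\eqref{du} at index $k+1$ with $y=p^k$, and the nonexpansiveness of projections, give
\begin{equation}\label{slow}
e_{k+1}\ge e_k+\frac{r_k^2}{2\gamma}-Cs_k^2,\qquad r_{k+1}\le r_k+Cs_k^2.
\end{equation}
Let $\mathcal I$ consist of the $\lceil1/s_t\rceil$ indices preceding $t$. Summing~\eqref{du} over $\mathcal I$ with $y=p^*$ gives $\sum_{\mathcal I}e_k\ge-2\mu^2/\gamma$. So $e_k\ge-Cs_t$ for some $k\in\mathcal I$, and then $e_t\ge-Cs_t$ by~\eqref{slow}. As $e_t\le\Phi(u^t)$, we get $e_t=O(s_t)$.

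Now~\eqref{slow} gives $\sum_{\mathcal I}r_k^2\le Cs_t$. So $r_k\le Cs_t$ for some $k\in\mathcal I$, and then $r_t\le Cs_t$.

Finally, $q=\Pi(p^k+\gamma\Theta(u^{k+1}))$ has norm at most $\mu+\gamma\delta(u^{k+1})$. Hence $\|q-p^{k+1}\|\le\gamma\delta(u^{k+1})=O(s_k)$, and $\gamma\nabla_p\Lg(u^{k+1},p^k)=q-p^k=O(s_k)$.
\end{proof}

For $a\in\RR$ let $k_t(a)=t+\lfloor a/s_t\rfloor$. We rescale the iterates and the augmented Lagrangian by
\[
x_t(a)=\frac\gamma{s_t}\big(u^{k_t(a)}-u^t\big),\qquad p_t(a)=p^{k_t(a)},\qquad
\lambda_t(v,y)=\frac\gamma{s_t}\Big[\Lg\Big(u^t+\frac{s_t}\gamma v,\,y\Big)-F^*\Big].
\]
Here $y\in\BB$, and $v$ ranges over $\mathbf V_t=\frac\gamma{s_t}(\UU-u^t)$. The function $\lambda_t$ is convex--concave and satisfies~\eqref{mixed} with the same $\tau$.

\begin{lemma}\label{L:limit}{\bf(Limit curves)}
Every sequence $t\to\infty$ has a subsequence along which $x_t$, $p_t$ and $\lambda_t(x_t,p_t)$ converge locally uniformly on $\RR$ to functions $x$, $p$ and $e$. The limit curve $\zeta=(x,p)$ is Lipschitz, and
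\begin{equation}\label{growth}
\|x(a')-x(a)\|^2\le C|a'-a|\qquad\mbox{for all }a,a'.
\end{equation}
If $\zeta$ is differentiable at $a$, then for all $v_t\in\mathbf V_t$ with $v_t\to v$ and all $y_t\in\BB$ with $y_t\to y$,
\begin{align}
\liminf\lambda_t(v_t,p_t(a))&\ge e(a)-\ip{\dot x(a)}{v-x(a)},\label{V1}\\
\limsup\lambda_t(x_t(a),y_t)&\le e(a)+\ip{\dot p(a)}{y-p(a)}.\label{V2}
\end{align}
\end{lemma}
\begin{proof}
The functions $x_t$ and $p_t$ are constant on intervals of length $s_t$. On a compact interval their jumps are at most $Cs_t$ for large $t$, with $C$ independent of the interval. The functions $\lambda_t(\cdot,y)$ are uniformly Lipschitz on bounded sets. If $\|z-u^t\|=O(s_t)$, then Lemmas~\ref{L:AL}(i) and~\ref{L:dual} give, on the window,
\[
|\Lg(z,p^{k+1})-\Lg(z,p^k)|\le r_k\big(\|\nabla_p\Lg(u^{k+1},p^k)\|+\tau\|z-u^{k+1}\|+r_k/\gamma\big)=O(s_t^2).
\]
Consequently $\lambda_t(v_t,p_t(\cdot))$, $\lambda_t(x_t(\cdot),y_t)$ and $\lambda_t(x_t(\cdot),p_t(\cdot))$ also have jumps $O(s_t)$ on compact intervals. The Arzel\`a--Ascoli theorem gives the subsequence, and $\zeta$ is Lipschitz.

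Fix $a<a'$ and let $z=u^t+s_tv_t/\gamma$. Multiply~\eqref{pr} by $\gamma$ and sum over $k_t(a)\le k<k_t(a')$. On this range $z-u^k$ has size and total variation $O(s_t)$. By summation by parts and Lemma~\ref{L:mart}(ii), the noise contributes $O(s_t^{1/2}\log t)=o(1)$. The terms $c\epsilon_kM_k^2$ contribute $O(s_t)$. Each difference $D(z,u^k)-D(z,u^{k+1})$ is $O(s_t^3)$, so replacing $\epsilon_k$ by $\epsilon_t$ changes the sum by $o(1)$. Since $\gamma N/\epsilon_t=\gamma^2/s_t^2$, we obtain
\begin{equation}\label{sum1}
s_t\sum_b\big[\lambda_t(x_t(b),p_t(b))-\lambda_t(v_t,p_t(b))\big]\le\tfrac12\|v-x(a)\|^2-\tfrac12\|v-x(a')\|^2+o(1),
\end{equation}
where $b=(k-t)s_t$. In the same way~\eqref{du} gives
\begin{equation}\label{sum2}
s_t\sum_b\big[\lambda_t(x_t(b),y_t)-\lambda_t(x_t(b),p_t(b))\big]\le\tfrac12\|y-p(a)\|^2-\tfrac12\|y-p(a')\|^2+o(1).
\end{equation}
Both sums have $(a'-a+o(1))/s_t$ terms.

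For $v_t=x_t(a)$, each bracket in~\eqref{sum1} is at least $\frac\gamma{s_t}[e_k-\Phi(u^{k_t(a)})]\ge-C$ for large $t$, with $C$ independent of $a,a'$. This proves~\eqref{growth}. In general, for $a'\le a+1$, each bracket differs from the first one in its sum by $O(a'-a)+o(1)$. Divide by $a'-a$, let $t\to\infty$, and then let $a'\downarrow a$. This proves~\eqref{V1} and~\eqref{V2}.
\end{proof}

\begin{proposition}\label{P:trig}{\bf(Limit curves are trigonometric polynomials)}
For every limit curve, $p$ is a trigonometric polynomial with frequencies at most $\tau$, and $\|\dot p\|\le\tau\mu$. Inequalities~\eqref{V1} and~\eqref{V2} hold for every $a$, and the latter reduces to
\begin{equation}\label{V3}
\limsup\lambda_t(x_t(a),y_t)\le\ip{\dot p(a)}{y-p^*}.
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: rigidity.} Let $\zeta$ be differentiable at $a$ and $b$. Bounding $\lambda_t(x_t(a),p_t(b))$ by~\eqref{V1} at $b$ and by~\eqref{V2} at $a$ gives
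\begin{equation}\label{star}
e(b)-\ip{\dot x(b)}{x(a)-x(b)}\le e(a)+\ip{\dot p(a)}{p(b)-p(a)}.
\end{equation}
Adding the same inequality with $a$ and $b$ exchanged, we get
\begin{equation}\label{mono}
\ip{\dot\zeta(a)-\dot\zeta(b)}{\zeta(a)-\zeta(b)}\le0.
\end{equation}
Thus $\|\zeta(a+h)-\zeta(a)\|$ is nonincreasing in $a$. By~\eqref{growth} and $\|p\|\le\mu$, Lemma~\ref{L:rigid} applies. Hence $\zeta$ is a trigonometric polynomial, and~\eqref{mono} is an equality for all $a,b$. So~\eqref{star} is an equality too.

Let $\bar x,\bar p$ be the mean values, and put $\tilde x=x-\bar x$, $\tilde p=p-\bar p$. The equality reads
\[
\big[e(b)+\ip{\dot x(b)}{\tilde x(b)}\big]-\ip{\dot x(b)}{\tilde x(a)}=\big[e(a)-\ip{\dot p(a)}{\tilde p(a)}\big]+\ip{\dot p(a)}{\tilde p(b)}.
\]
Taking means in $b$ and in $a$ shows that both brackets equal one constant $\bar e$. Therefore
\begin{equation}\label{adj}
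\ip{\dot p(a)}{\tilde p(b)}=-\ip{\dot x(b)}{\tilde x(a)},
\end{equation}
and~\eqref{V1}, \eqref{V2} become
\begin{equation}\label{V4}
\liminf\lambda_t(v_t,p_t(b))\ge\bar e-\ip{\dot x(b)}{v-\bar x},\qquad
\limsup\lambda_t(x_t(a),y_t)\le\bar e+\ip{\dot p(a)}{y-\bar p}.
\end{equation}

\emph{Step 2: the constant term.} By~\eqref{path}, the points $v_t=\frac\gamma{s_t}(z^t-u^t)$ are bounded and satisfy $\lambda_t(v_t,p_t(b))\le o(1)$. Pass to a subsequence on which $v_t$ converges, and take the mean in $b$ of the first inequality in~\eqref{V4}. This gives $\bar e\le0$. On the other hand $\lambda_t(\cdot,p^*)\ge0$, so the trigonometric polynomial $\bar e+\ip{\dot p(a)}{p^*-\bar p}$ is nonnegative. Its mean is $\bar e$, so it vanishes identically. This proves~\eqref{V3}.

\emph{Step 3: the frequencies.} Let $X$ and $Y$ be the spans of $\tilde x(\RR)$ and $\tilde p(\RR)$. Then $\dot x\in X$ and $\dot p\in Y$. By~\eqref{adj}, every linear relation among vectors $\tilde x(a)$ also holds among the vectors $\dot p(a)$. So there is a linear map $T:X\to Y$ with
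\[
\dot p=T\tilde x,\qquad\dot x=-T^\top\tilde p.
\]
Let $v_t\to v$ be a fixed convex combination of finitely many points $x_t(a_i)$, and let $y_t\to y$ be one of points $p_t(b_i)$. Convexity and the second inequality in~\eqref{V4} bound $\lambda_t(v_t,y_t)$ from above. Concavity and the first inequality bound it from below. The bounds agree, so
\[
\lim\lambda_t(v_t,y_t)=\bar e+\ip{T(v-\bar x)}{y-\bar p}.
\]
Passing to the limit in~\eqref{mixed}, we get $\ip{T(v-v')}{y-y'}\le\tau\|v-v'\|\|y-y'\|$ for $v,v'\in\operatorname{conv}x(\RR)$ and $y,y'\in\operatorname{conv}p(\RR)$. The mean $\bar x$ lies in the affine hull of $x(\RR)$, so every vector of $X$ is a positive multiple of some $v-v'$. The same holds for $Y$. Hence $\|T\|\le\tau$.

Since $\ddot p=-TT^\top\tilde p$, all frequencies of $p$ are at most $\tau$. Apply~\eqref{bern} to $\ip{g}{p(\cdot)}$ for each unit vector $g$. As $\|p\|\le\mu$, we obtain $\|\dot p\|\le\tau\mu$.
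\end{proof}

\begin{theorem}\label{T:const}{\bf(Asymptotic constant for feasibility and suboptimality)}
Let Assumption~\ref{A1} hold, with the Euclidean core and steps~\eqref{steps} with $\alpha\le2/3$. Then almost surely
\[
\limsup_{t\to\infty}\frac{\delta(u^t)}{\sqrt{\epsilon_t}}\le\frac{\tau\mu}{\sqrt{N\gamma}},\qquad
\limsup_{t\to\infty}\frac{|F(u^t)-F^*|}{\sqrt{\epsilon_t}}\le\frac{\|p^*\|\,\tau\mu}{\sqrt{N\gamma}}.
\]
\end{theorem}
\begin{proof}
Take a sequence of times that attains the first upper limit, and let $y_t$ be given by Lemma~\ref{L:AL}(iii) for $u^t$. Pass to a subsequence with a limit curve and with $y_t\to y$. Since $x_t(0)=0$, inequality~\eqref{V3} gives
\[
\limsup\frac\gamma{s_t}\delta(u^t)\le\ip{\dot p(0)}{y-p^*}\le\tau\mu.
\]
The same argument with $y_t=0$ bounds $F(u^t)-F^*$ from above. The bound from below follows from $F(u^t)-F^*\ge-\|p^*\|\delta(u^t)$.
\end{proof}

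\begin{remark}
For $\alpha=2/3$, on almost every run, all iterates from index $O(\varepsilon^{-3})$ onward have error at most $\varepsilon$. By Theorem~\ref{T:const}, the constant can be taken deterministic as $\varepsilon\to0$. The almost sure count in~\cite{ZZ} is $O(\varepsilon^{-2/(1-\alpha)})$ for the average, with an exponent above $4$.
\end{remark}

\section{Lower bounds}\label{S:low}
In this section the core is Euclidean, and $\gamma>0$, $\mu\ge1$ are arbitrary. All examples have a compact set $\UU$, and they satisfy Assumption~\ref{A1} as well as the problem assumptions of~\cite{ZZ}.

\subsection{A linear system that sustains oscillations}
We treat two cases together:
\begin{itemize}
\item $d=4$ and $N\ge4$, with $H=\frac12\mathbf 1\mathbf 1^\top-I\in\RR^{4\times4}$;
\item $d=1$ and $N\ge6$, with $H=1$.
\end{itemize}
In both, $H$ is orthogonal with entries $\pm d^{-1/2}$. Choose $\omega_1=1,\dots,\omega_d\in[0.9,1]$ linearly independent over the rationals, and let $\omega_{\min}$ be the smallest. Put $\Omega=\operatorname{diag}(\omega_j)$ and $A=\tau\Omega H$, so that $\|A\|=\tau>0$. With $N$ scalar blocks and $\CC=\{0\}$, consider
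\begin{equation}\label{ex}
\min\ 0\quad\mbox{s.t.}\quad A(u_1,\dots,u_d)^\top=0,\quad u\in[-\varrho,\varrho]^N,
\end{equation}
where $\varrho\ge\mu\sqrt{\epsilon_0/(N\gamma)}$. The optimal multiplier is $p^*=0$. The blocks beyond $d$ never move, so from now on $u$ denotes the first $d$ coordinates.

Let the steps be nonincreasing. With $s_k=\sqrt{\gamma\epsilon_k/N}$ as before, define
\[
h_k=\tau s_k,\qquad\eta^k=\frac\gamma{s_k}Hu^k,\qquad Z^k=(\eta^k,p^k).
\]
Let $P_i$ be the projection onto coordinate $i$ of $\RR^d$, with $P_i=0$ for $i>d$. For a uniform index $i$, the symmetric matrix $Q=NHP_iH^\top$ satisfies
\begin{equation}\label{Q}
\EE Q=I,\qquad Q^2=NQ,\qquad\EE\, Q_{jl}^2=N/d\quad\mbox{for all }j,l.
\end{equation}
For $Z=(\eta,p)$ and $h>0$, define the \emph{free step} $Z^+=(\eta^+,p^+)$ by
\begin{equation}\label{free}
\eta^+=\eta-hQ\Omega(p+h\Omega\eta),\qquad p^+=p+h\Omega\eta^+.
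\end{equation}
If neither the box nor the ball alters iteration $k$, then $u^{k+1}=u^k-\epsilon_kP_{i(k)}A^\top q^k$ and
\begin{equation}\label{resc}
Z^{k+1}=\Big(\frac{h_k}{h_{k+1}}\eta^+,\,p^+\Big),\qquad\mbox{with }Z=Z^k,\ h=h_k\mbox{ in~\eqref{free}}.
\end{equation}
If one of them does alter it, then $\|Z^{k+1}\|\ge\mu$, by the choice of $\varrho$.

Growth of $\EE\|Z\|^2$ under free steps would not give an almost sure statement. We need growth of $\log\|Z\|$.

\begin{lemma}\label{L:drift}{\bf(Growth of the logarithmic energy)}
There are $\bar h>0$, $c>0$ and a smooth function $\chi$ on $\RR^{2d}\setminus\{0\}$, homogeneous of degree zero, with the following property. For $0<h\le\bar h$ and $Z\ne0$, the function $f_h(Z)=\log\|Z\|^2+h\chi(Z)$ satisfies
\[
|f_h(Z^+)-f_h(Z)|\le ch,\qquad\EE f_h(Z^+)\ge f_h(Z)+h^2/50.
\]
Here $\bar h$, $c$ and $\chi$ depend only on $N$ and $\Omega$.
\end{lemma}
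\begin{proof}
By homogeneity we may assume $\|Z\|=1$. Expanding~\eqref{free} gives
\begin{multline*}
\|Z^+\|^2=1-2h\ip{\eta}{(Q-I)\Omega p}\\
+h^2\big[\|Q\Omega p\|^2-2\ip{\eta}{Q\Omega^2\eta}+\|\Omega\eta\|^2-2\ip{\Omega p}{Q\Omega p}\big]+O(h^3).
\end{multline*}
By~\eqref{Q}, $\EE\log\|Z^+\|^2=h^2R(Z)+O(h^3)$, where $R$ is the quartic form
\[
R(Z)=\|Z\|^2\big[(N-2)\|\Omega p\|^2-\|\Omega\eta\|^2\big]-2\,\EE\ip{\eta}{(Q-I)\Omega p}^2.
\]
Write $\eta_j=r_j\cos\varphi_j$ and $p_j=r_j\sin\varphi_j$, and let $\bar R$ be the average of $R$ over the angles. The products $\eta_jp_l$ are mutually orthogonal for this average. Their mean squares are $r_j^4/8$ if $j=l$, and $r_j^2r_l^2/4$ otherwise. Put $\kappa=\sum_jr_j^4\in[1/d,1]$. Then~\eqref{Q} gives
\[
\bar R\ge\frac{N-3}2\,\omega_{\min}^2-\Big(\frac Nd-1\Big)\frac\kappa4-\frac Nd\cdot\frac{1-\kappa}2 .
\]
The right side increases with $\kappa$. For $d=1$ it equals $(N-5)/4\ge1/4$. For $d=4$ it is at least
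\[
0.405(N-3)-\frac{7N-4}{64}\ge0.03.
\]

It remains to remove $R-\bar R$. Let $\mathcal L=\sum_j\omega_j\,\partial/\partial\varphi_j$, the derivative along the vector field $(-\Omega p,\Omega\eta)$. Each monomial in the variables $\eta_j\pm\mathrm ip_j$ is an eigenfunction of $\mathcal L$. By rational independence, its eigenvalue is zero only if it does not depend on the angles. So there is a real quartic form $\Xi$ with $\mathcal L\Xi=\bar R-R$. Let $\chi=\Xi/\|Z\|^4$. We have $\mathcal L\|Z\|^2=0$, $Z^+-Z=O(h)$ and $\EE(Z^+-Z)=h(-\Omega p,\Omega\eta)+O(h^2)$. Therefore
\[
\EE\chi(Z^+)-\chi(Z)=h(\bar R-R)+O(h^2).
\]
Hence $\EE f_h(Z^+)-f_h(Z)=h^2\bar R+O(h^3)$, uniformly on the unit sphere. Both claims follow for small $\bar h$.
\end{proof}

\begin{proposition}\label{P:return}{\bf(Recurrence of large oscillations)}
Run SPDC on~\eqref{ex} from $Z^0\ne0$. Let the steps be nonincreasing, with $\gamma\tau^2\epsilon_0<1$ and $h_k\le\bar h$ for all $k\ge k_0$. Suppose that $\epsilon_t\ge c_0t^{-2/3}$, with $c_0>0$, for all $t$ in an infinite set $\mathcal T$. Then almost surely, for every large $t\in\mathcal T$, there is $k\in[t/2,3t/4]$ with $\|Z^k\|\ge\mu$.
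\end{proposition}
\begin{proof}
The state never vanishes. Indeed, $Z^{k+1}=0$ forces $p^k=0$ and $(I-\epsilon_k\gamma P_{i(k)}A^\top A)u^k=0$. This matrix is invertible, so $Z^k=0$.

For $\theta\ge1$, the derivative of $\theta^{-1}\chi(\theta\eta,p)$ in $\theta$ is $O(\theta^{-2})$, uniformly in $(\eta,p)\ne0$. Hence
\[
f_{h/\theta}(\theta\eta,p)\ge f_h(\eta,p)-c(h-h/\theta).
\]
So the rescalings in~\eqref{resc} lower $f$ by at most $ch_0$ in total.

For $l\ge k_0$ let $X_l=f_{h_l}((Z^l)^+)-\EE_lf_{h_l}((Z^l)^+)$, where the free step uses $h_l$ and $i(l)$. Then $|X_l|\le ch_l$. Apply Lemma~\ref{L:mart}(i) to $-X_l$ with a small fixed $\kappa$ and $\theta=3\log k$. Almost surely, for all large $k$ and all $k_0\le j<k$,
\[
\sum_{l=j}^{k-1}X_l\ge-\frac1{100}\sum_{l=j}^{k-1}h_l^2-c\log k.
\]
Suppose that the claim fails for a large $t\in\mathcal T$, and put $k=\lfloor3t/4\rfloor$. Let $j$ be the last index in $[k_0,t/2)$ with $\|Z^j\|\ge\mu$, or $j=k_0$ if there is none. Iterations $j,\dots,k-1$ all obey~\eqref{resc}. By Lemma~\ref{L:drift} and the boundedness of $\chi$,
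\[
\log\mu^2>\log\|Z^k\|^2\ge2\log\min\{\mu,\|Z^{k_0}\|\}+\frac{(k-j)h_t^2}{100}-c\log t.
\]
But $(k-j)h_t^2$ is at least a positive multiple of $t^{1/3}$. This is impossible for large $t$.
\end{proof}

\begin{theorem}\label{T:sharp}{\bf(Sharpness of the constant)}
Run SPDC with the Euclidean core on~\eqref{ex} from $Z^0\ne0$. Let the steps be~\eqref{steps} with $\alpha\le2/3$ and $\gamma\tau^2\epsilon_0<1$. Then almost surely
\[
\omega_{\min}\frac{\tau\mu}{\sqrt{N\gamma}}\le\limsup_{t\to\infty}\frac{\delta(u^t)}{\sqrt{\epsilon_t}}\le\frac{\tau\mu}{\sqrt{N\gamma}}.
\]
For $d=1$ and $N\ge6$ the two bounds coincide. For $d=4$ and $N\ge4$, their ratio $\omega_{\min}$ can be chosen arbitrarily close to $1$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{T:const}. It shows that $w_t=\frac\gamma{s_t}u^t$ is bounded. By Proposition~\ref{P:return} there are times $t\to\infty$ with $\|Z^t\|\ge\mu$. Pass to a subsequence with a limit curve $(x,p)$ and with $w_t\to w_\infty$, and put $w(a)=w_\infty+x(a)$. Every $v\in\RR^d$ belongs to $\mathbf V_t$ for large $t$, and
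\[
\lambda_t(v,y)=\ip y{A(w_t+v)}+\frac{s_t}2\|A(w_t+v)\|^2\longrightarrow\ip y{A(w_\infty+v)}.
\]
So~\eqref{V1} gives $\dot w=-A^\top p$, and~\eqref{V3} with $p^*=0$ gives $\dot p=Aw$. Each pair $((Hw)_j,p_j)$ therefore rotates at angular speed $\tau\omega_j$ on a circle of some radius $r_j$, and $\sum_jr_j^2=\lim\|Z^t\|^2\ge\mu^2$. By Kronecker's theorem the phases are dense in the torus. Hence
\[
\sup_a\|Aw(a)\|=\tau\Big(\sum_j\omega_j^2r_j^2\Big)^{1/2}\ge\tau\omega_{\min}\mu.
\]
For each $a$, $\|Aw(a)\|$ is the limit of $\frac{\gamma}{s_k}\delta(u^k)$ along $k=k_t(a)$. The lower bound follows.
\end{proof}

\begin{remark}
In the setting of Theorem~\ref{T:sharp}, the same limit curve shows that $\liminf\|p^k\|=0$ and $\limsup\|p^k\|=\mu$ almost surely. The primal iterates converge, but the multipliers do not, although the optimal multiplier is unique. With a constant step $\epsilon$ and no projections, they would satisfy $p^{k+1}=(I-\epsilon\gamma AP_{i(k)}A^\top)(2p^k-p^{k-1})$. This is a stochastic Nesterov iteration with momentum one. Other instabilities of stochastic Nesterov iterations are studied in~\cite{LB,AR}.
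\end{remark}

\subsection{Arbitrary nonincreasing steps}
Short steps reduce the oscillation, but they are slow on flat objectives. The next lemma is a proximal version of a known fact about gradient flows on the line~\cite{SW}.

\begin{lemma}\label{L:flat}{\bf(Flat objectives)}
For any $N$, any positive steps and any positive numbers $\rho_t\to0$, there are a problem and a starting point such that $\limsup_tS_t\Err(u^t)/\rho_t=\infty$ on every sample path.
\end{lemma}
\begin{proof}
Choose $t_1<t_2<\cdots$ with $\rho_{t_j}\le32^{-j}$. Take $\UU=[-1,1]^N$, $G=0$, $\CC=\RR_+$, $\Theta\equiv-1$ and
\[
J(u)=\frac34\sum_{j\ge1}\frac{4^{-j}}{S_{t_j}}\max\{u_1-4^{-j},0\}.
\]
Start at $u_1^0=1$. An update of the first block decreases $u_1$ by $\epsilon_k$ times a subgradient at the new point. At points $u_1\le3\cdot4^{-j}$, all subgradients are at most $4^{-j}/S_{t_j}$. So the moves before time $t_j$ that end in this region have total length at most $4^{-j}$. Therefore $u_1^{t_j}\ge2\cdot4^{-j}$. Since $F^*=0$, we get $S_{t_j}\Err(u^{t_j})\ge\frac34\,16^{-j}$.
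\end{proof}

\begin{theorem}\label{T:opt}{\bf(Optimality of the rate $t^{-1/3}$)}
Let $N\ge4$, $\gamma>0$ and $\mu\ge1$, and let $\{\epsilon_k\}$ be any deterministic nonincreasing positive sequence. There are a problem satisfying Assumption~\ref{A1}, with $\UU$ compact, and a starting point for which SPDC with the Euclidean core satisfies
\[
\limsup_{t\to\infty}t^{1/3}\Err(u^t)>0\qquad\mbox{a.s.}
\]
\end{theorem}
\begin{proof}
If $\epsilon_t=o(t^{-2/3})$, then $\rho_t=S_tt^{-1/3}\to0$, and Lemma~\ref{L:flat} applies.

Otherwise $\epsilon_t\ge c_0t^{-2/3}$ on an infinite set $\mathcal T$. Take~\eqref{ex} with $d=4$ and $Z^0\ne0$, and with $\tau$ so small that $\gamma\tau^2\epsilon_0<1$ and $h_0\le\bar h$. Fix a path on which Proposition~\ref{P:return} holds, and on which Lemma~\ref{L:mart}(ii) holds for the entries of $P_{i(j)}-I/N$. Suppose that $\Err(u^j)=o(j^{-1/3})$ on this path. Then $\|u^j\|=o(j^{-1/3})$, and the box is eventually inactive.

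For large $t\in\mathcal T$, take $k\in[t/2,3t/4]$ with $\|Z^k\|\ge\mu$, and put $l=\lceil t^{1/3}\rceil$. Since $\epsilon_k\ge c_0t^{-2/3}$, we have $\eta^k=o(1)$, and thus $\|p^k\|\ge\mu-o(1)$. For $k\le j<k+l$,
\[
\|p^{j+1}-p^j\|\le\gamma\tau\|u^{j+1}\|=o(1/l),
\]
so $q^j=p^k+o(1)$ uniformly. It follows that
\[
\sum_{j=k}^{k+l-1}\frac{u^j-u^{j+1}}{\epsilon_j}=\sum_{j=k}^{k+l-1}P_{i(j)}A^\top q^j=\frac lNA^\top p^k+o(l).
\]
The right side has norm at least $(0.9\tau\mu/N-o(1))\,l$. The numbers $1/\epsilon_j$ are nondecreasing, so summation by parts bounds the norm of the left side by
\[
\frac2{\epsilon_t}\max_{k\le j\le k+l}\|u^j\|=o(t^{1/3}).
\]
This is a contradiction.
\end{proof}

\begin{remark}
Every term of Theorem~\ref{T:rate} is needed. Lemma~\ref{L:flat} shows that $o(t^{-(1-\alpha)})$ cannot be replaced by a prescribed smaller order when $\alpha>2/3$. Theorem~\ref{T:sharp} shows that the order $t^{-\alpha/2}$ is attained when $\alpha\le2/3$ and $N\ge4$. For the average, minimize $u_1$ over $[0,1]^N$ from $u_1^0=1$, with an inactive constraint; then $\Err(\bar u_t)\ge\epsilon_0/S_t$. Thus, for $N\ge4$, the Euclidean core and steps~\eqref{steps}, the worst-case almost sure exponent is exactly $1-\alpha$ for the average and exactly $\min\{\alpha/2,1-\alpha\}$ for the last iterate. Our lower bounds do not cover variants in which $\gamma$ changes during the run.
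\end{remark}

\begin{thebibliography}{99}
\bibitem{APW} L.~Arnold, G.~Papanicolaou and V.~Wihstutz, \emph{Asymptotic analysis of the Lyapunov exponent and rotation number of the random oscillator and applications}, SIAM J. Appl. Math., 46 (1986), pp.~427--450.
\bibitem{AR} M.~Assran and M.~Rabbat, \emph{On the convergence of Nesterov's accelerated gradient method in stochastic settings}, arXiv:2002.12414, 2020.
\bibitem{Boas} R.~P. Boas, \emph{Entire Functions}, Academic Press, New York, 1954.
\bibitem{CZ} G.~Cohen and D.~L. Zhu, \emph{Decomposition coordination methods in large scale optimization problems: the nondifferentiable case and the use of augmented Lagrangians}, Advances in Large Scale Systems, 1 (1984), pp.~203--266.
\bibitem{DS} C.~M. Dafermos and M.~Slemrod, \emph{Asymptotic behavior of nonlinear contraction semigroups}, J. Funct. Anal., 13 (1973), pp.~97--106.
\bibitem{GXZ} X.~Gao, Y.~Xu and S.~Zhang, \emph{Randomized primal-dual proximal block coordinate updates}, arXiv:1605.05969, 2016.
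\bibitem{HL} T.~Holding and I.~Lestas, \emph{Stability and instability in saddle point dynamics, Part II: The subgradient method}, arXiv:1707.07351, 2017.
\bibitem{LB} C.~Liu and M.~Belkin, \emph{Accelerating SGD with momentum for over-parameterized learning}, arXiv:1810.13395, 2018.
\bibitem{LZ} Z.~Liu and Z.~Zhou, \emph{Revisiting the last-iterate convergence of stochastic gradient methods}, in International Conference on Learning Representations, 2024.
\bibitem{vNS} J.~von Neumann and I.~J. Schoenberg, \emph{Fourier integrals and metric geometry}, Trans. Amer. Math. Soc., 50 (1941), pp.~226--251.
\bibitem{OPW} W.~Ou, A.~Paudice and X.~Wang, \emph{Nearly tight almost sure convergence rates for the last iterate of SGD}, arXiv:2611.24151, 2026.
\bibitem{RS} H.~Robbins and D.~Siegmund, \emph{A convergence theorem for non negative almost supermartingales and some applications}, in Optimizing Methods in Statistics, Academic Press, 1971, pp.~233--257.
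\bibitem{SGD} O.~Sebbouh, R.~M. Gower and A.~Defazio, \emph{Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball}, in Conference on Learning Theory, 2021.
\bibitem{SW} J.~W. Siegel and S.~Wojtowytsch, \emph{A qualitative difference between gradient flows of convex functions in finite- and infinite-dimensional Hilbert spaces}, arXiv:2310.17610, 2023.
\bibitem{SLY} R.~Sun, Z.-Q. Luo and Y.~Ye, \emph{On the efficiency of random permutation for ADMM and coordinate descent}, arXiv:1503.06387, 2015.
\bibitem{TL} Q.~Tran-Dinh and D.~Liu, \emph{A new randomized primal-dual algorithm for convex optimization with optimal last iterate rates}, arXiv:2003.01322, 2020.
\bibitem{Xu} Y.~Xu, \emph{First-order methods for constrained convex programming based on linearized augmented Lagrangian function}, arXiv:1711.08020, 2017.
\bibitem{ZG} M.~Zamani and F.~Glineur, \emph{Exact convergence rate of the last iterate in subgradient methods}, arXiv:2307.11134, 2023.
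\bibitem{ZZ} D.~Zhu and L.~Zhao, \emph{Stochastic primal-dual coordinate method for nonlinear convex cone programs}, arXiv:1804.00801, 2018.
\bibitem{ZZ19} D.~Zhu and L.~Zhao, \emph{Stochastic primal-dual coordinate method with large step size for composite optimization with composite cone-constraints}, arXiv:1905.01020, 2019.
\bibitem{ZZ20} D.~Zhu and L.~Zhao, \emph{Linear convergence of randomized primal-dual coordinate method for large-scale linear constrained convex programming}, in International Conference on Machine Learning, 2020; arXiv:2008.12946.
\end{thebibliography}

\end{document}
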